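# The trace distance between bosonic Gaussian states is PSPACE-complete at high precision, even for a fixed number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity between two bosonic Gaussian states is an explicit function of their first and second moments. For the trace distance, Bittel, Mele, Mele, Tirone and Lami proved a tight upper bound, along with an exact formula for the trace norm of the derivative of a *pure* Gaussian state. Can these results be completed to tractable exact formulas for mixed states? Unless P = PSPACE, they cannot. We prove that, for rational moments written in binary, computing a requested number of binary digits of either quantity is PSPACE-complete under polynomial-time Turing reductions. Hardness holds for zero-mean states without squeezing in two regimes: a fixed number of modes with exponentially large energy, and a growing number of modes with at most one photon on average. With exponentially large energy, three modes already give NP-hardness. All these statements concern exponentially small errors. The proofs rest on a low-temperature expansion of the trace norm, in which an interacting Hamiltonian appears even though both states are Gaussian.

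***Introduction.***— Gaussian states are useful largely because questions about them reduce to questions about small matrices [1]. An $n$-mode Gaussian state $\rho(V,\mathbf m)$ is specified by a $2n\times2n$ covariance matrix $V$ and a first moment $\mathbf m$. Overlaps, entropies and the fidelity [2] are explicit functions of these data.

The trace distance, which determines how well two states can be told apart, has resisted such a reduction. Bittel, Mele, Mele, Tirone and Lami [3] proved an upper bound with an optimal constant. For zero first moments it reads
$$\tfrac12\|\rho(V,0)-\rho(W,0)\|_1\le\tfrac{1+\sqrt3}{8}\operatorname{Tr}\Big[|V-W|\,\Omega^\intercal\tfrac{V+W}{2}\,\Omega\Big],\tag{1}$$
where $\Omega$ is the symplectic form. Their proof integrates the derivative $\partial_X\rho(V):=\frac{d}{d\alpha}\rho(V+\alpha X,0)|_{\alpha=0}$. They evaluate its trace norm exactly for pure states and bound it for mixed states. They also point out that, unlike for fermions, having few modes does not make the problem finite-dimensional. This leaves the following question.

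**Problem 1 (Informal version).** Can the estimates of [3] be refined into exact expressions that are efficient to evaluate, at least when there are few modes?

An expression such as the fidelity formula yields $\ell$ digits in time polynomial in $\ell$ and in the length of its input. We take this property as the meaning of "efficient to evaluate".

**Problem 2 (Formal version).** Determine the complexity of the following two tasks. Matrix and vector entries are rational and written in binary, and $\ell$ is written in unary.

- DISTANCE: given valid moments $(V,\mathbf m)$ and $(W,\mathbf t)$, output $\frac12\|\rho(V,\mathbf m)-\rho(W,\mathbf t)\|_1$ to within $2^{-\ell}$.
- DERIVATIVE: given a valid $V$ and a symmetric $X$, output $\|\partial_X\rho(V)\|_1$ to within $2^{-\ell}$.

We show that both tasks are PSPACE-complete, and that they remain so when the number of modes is a large enough absolute constant. The photon numbers, which may be exponentially large in this encoding, then serve as the memory of a computation.

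***Prior work.***— Moment bounds on the trace distance were obtained in [4, 5], made linear in [3], and refined in [6, 7]. On the algorithmic side, Mele, Barbarino, Giovannetti and Fanizza [8] truncate the Fock space using an exponential tail bound. This is efficient when the number of modes is fixed *and* the energy is polynomially bounded. Martínez-Cifuentes and Quesada [9] give a Lanczos method for the case where one state is pure, and lower bounds for two mixed states. They note that no general closed formula is known. We are not aware of an earlier published hardness result for either task.

For product distributions, exact computation of the total variation distance is #P-hard [10]. He, Myrisiotis, Nie and Wan [11] transfer this to product quantum states and give a constant-factor approximation. That hardness comes from commuting inputs and needs a growing number of subsystems.

Several ideas used here have earlier sources. Fefferman and Lin [12] showed that exponentially precise spectral problems for local Hamiltonians capture PSPACE. Our use of second-order terms is in the spirit of perturbation gadgets [13]. The computational power of large photon numbers has been studied for *non-Gaussian* circuits and Hamiltonians [14, 15]. We also use quadratic congruences [16], counter machines [17] and undirected configuration graphs [18]. The new step is to obtain the required nonlinearity from the trace norm alone.

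***Notation.***— For an $n\times n$ matrix $A$, the operator $\Gamma(A)$ acts as $A^{\otimes N}$ on the $N$-photon sector, and $d\Gamma(A):=\sum_{jk}A_{jk}a_j^\dagger a_k$. For $0\le R<1$, the state
$$\tau(R):=\det(1-R)\,\Gamma(R)$$
is Gaussian. Its mean is zero and its covariance matrix is the real form of $(1+R)(1-R)^{-1}$. We call it *passive*, and *thermal* if $R$ is diagonal.

A *passive instance* of DISTANCE consists of a thermal state and a passive state. A passive instance of DERIVATIVE consists of a thermal state and a direction tangent to a curve of passive states.

For a function of a real variable $\lambda$, we write
$$\nabla_\delta f:=\frac{f(\delta)-2f(0)+f(-\delta)}{2\delta}.$$
This annihilates affine functions. For a Hermitian matrix $H$ it gives
$$\nabla_\delta\|H-\lambda\|_1=\operatorname{Tr}\,(1-|H|/\delta)_+ .\tag{2}$$

***Hardness for three modes.***— Our first result needs only a small system.

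**Theorem 3 (Three modes).** *DISTANCE and DERIVATIVE are NP-hard on passive three-mode instances, with no bound on the energy. The reduction makes three non-adaptive calls.*

In these instances, the digits of the trace distance reveal whether an arc of a parabola contains a lattice point. The proof is in Section S3 of the Supplemental Material (SM).

***Exact complexity.***— The next theorem solves Problem 2.

**Theorem 4 (PSPACE-completeness).** *DISTANCE and DERIVATIVE can be solved in polynomial space. Each is PSPACE-hard, under polynomial-time reductions making six non-adaptive calls, on each of the following classes:*

*(a) passive instances on $n_0$ modes, where $n_0$ is an absolute constant and the energy is unrestricted;*

*(b) passive instances on any number of modes, in which every state has total mean photon number at most one.*

The proof is in Sections S5 and S6. It follows that neither of the two restrictions that make the algorithm of [8] efficient can be dropped, unless P = PSPACE.

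***Application to closed formulas.***— Theorem 4 also limits formulas that are allowed to be expensive, and it has one consequence that needs no complexity assumption.

**Corollary 5.** *The following hold for both tasks on $n_0$ modes.*

*(a) Unconditionally, no algorithm solves the task in polylogarithmic work space.*

*(b) Unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$, no polynomial-time algorithm with a #P oracle solves the task.*

Polylogarithmic space suffices for arithmetic, square roots, determinants and matrix inverses, which are the usual ingredients of Gaussian formulas. A #P oracle evaluates sums of exponentially many efficiently computable terms, including permanents and hafnians.

***Discussion and conclusions.***— The results of [3] are exact for the derivative of a pure state and are estimates otherwise. Our theorems explain this division. Unless P = NP, the pure-state formula has no efficient extension even to three-mode thermal states, and (1) cannot be sharpened into an efficient identity.

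Our results do not address constant or inverse-polynomial errors. We have not tried to minimise $n_0$. It would be interesting to know the least number of modes that gives PSPACE-hardness, and whether one or two modes are tractable at arbitrary energy.

***Technical tools.***— Let $\tau$ be thermal, and let $Q$ be a Hermitian, photon-number-preserving quadratic operator plus a constant. One call to either task evaluates $\|\sqrt\tau Q\sqrt\tau\|_1$ (Lemma S2). We study this norm when some modes are almost empty.

Take $D$ *cold* modes $c_a$ with thermal parameter $\eta^2$, and *hot* modes $b_j$ with parameters $R_j\in(0,1)$. Let $w$ be the thermal state of the hot modes, tensored with the identity on the cold ones. Then $\tau=(1-\eta^2)^D\eta^{2\hat N_c}w$, where $\hat N_c$ counts cold photons. Let $\mathcal H_i$ be the subspace on which $\hat N_c=i$.

**Lemma 6 (Low-temperature expansion).** *Let $Q=Q_0+G+G^\dagger$, where $Q_0$ is a real linear combination of the identity and the number operators of the modes, and $G=\sum g_{ja}b_j^\dagger c_a$. Assume that $Q_0$ is invertible on $\mathcal H_0$. Let $\Lambda\ge2$ bound the norm of this inverse, the number of modes, the moduli of all coefficients, and all $R_j^{-1}$ and $(1-R_j)^{-1}$. Define*
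$$S:=Q_0-G^\dagger Q_0^{-1}G\quad\text{on }\mathcal H_1 .$$
*Then, for $0<\eta\le1/\Lambda$,*
$$\frac{\|\sqrt\tau Q\sqrt\tau\|_1}{(1-\eta^2)^D}=\operatorname{Tr}_{\mathcal H_0}[w|Q_0|]+\eta^2\operatorname{Tr}_{\mathcal H_1}\big[wG^\dagger|Q_0|^{-1}G\big]+\eta^2\|\sqrt wS\sqrt w\|_1+\mathcal E,\tag{3}$$
*where $|\mathcal E|\le\Lambda^{C}\eta^3$ for an absolute constant $C$.*

The Schur complement $S$ is no longer quadratic. By tuning frequencies, we can make it reproduce an interaction between a $d$-level system and a set of modes. Let $\mathcal F_B$ be the $B$-photon sector of $m$ modes, and consider
$$H=h_0\otimes1+\sum_{j,k=1}^m h_{jk}\otimes b_j^\dagger b_k\quad\text{on }\mathbb C^d\otimes\mathcal F_B,\tag{4}$$
where $h_0=h_0^\dagger$ and $h_{jk}=h_{kj}^\dagger$ are rational matrices.

**Proposition 7 (Eigenvalue counting).** *Given these matrices, an integer $B\ge1$ and rationals $\delta,q\in(0,1)$, all in binary, three non-adaptive calls to either task determine $\operatorname{Tr}(1-|H|/\delta)_+$ to within $1/4$. The reduction takes time polynomial in its input length and in $B\log(1/q)$. The instances are passive and have $n=2(d^2m^3+d)+m+1$ modes. Their states have mean photon number at most $2nq/(1-q)$.*

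---

# Supplemental Material

Section S1 collects two preliminary lemmas. Section S2 proves the low-temperature expansion, and Section S3 applies it to three modes. Section S4 proves Proposition 7. Section S5 encodes space-bounded computations in operators of the form (4). Section S6 gives the polynomial-space algorithm and proves Corollary 5.

A quantity is called *moderate* if it is at most $2^P$, where $P$ is a fixed polynomial in the input length of the reduction at hand. Every tuning parameter below can be taken to be a moderate power of two, or the inverse of one.

## S1. Preliminaries

**Lemma S1 (Perturbation of the trace norm).** *All operators here act on a finite-dimensional space.*

*(a) If $A,C$ are Hermitian, $AC=0$, and $Z$ is arbitrary, then*
$$0\le\|A+ZA+AZ^\dagger+C\|_1-\|A\|_1-\|C\|_1-2\operatorname{Re}\operatorname{Tr}[Z|A|]\le2\operatorname{Tr}[Z|A|Z^\dagger].$$

*(b) Let $F,T$ be Hermitian, let $F$ have integer spectrum, and let $T_0$ be the compression of $T$ to $\ker F$. For $K>0$ and $0<\delta\le1$,*
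$$\big|\nabla_\delta\|KF+T-\lambda\|_1-\nabla_\delta\|T_0-\lambda\|_1\big|\le\frac{2}{K\delta}\operatorname{Tr}(|T|+1)^2 .$$

*Proof.* (a) For the lower bound, pair the operator with the contraction $\operatorname{sgn}A+\operatorname{sgn}C$. For the upper bound, write it as $(1+Z)A(1+Z)^\dagger-ZAZ^\dagger+C$. Then use the triangle inequality and the bound $\|YAY^\dagger\|_1\le\operatorname{Tr}[Y|A|Y^\dagger]$.

(b) Let $P$ project onto $\ker F$, and let $F^+$ be the pseudoinverse. Apply (a) with
$$A=KF,\qquad C=PTP,\qquad Z=\frac{1+P}{2K}\,TF^+ .$$
Since $ZA+AZ^\dagger=T-PTP$ and $\|F^+\|\le1$, we obtain
$$0\le\|KF+T\|_1-K\|F\|_1-\operatorname{Tr}[T\operatorname{sgn}F]-\|T_0\|_1\le\tfrac2K\operatorname{Tr}T^2 .$$
Replace $T$ by $T-\lambda$ and apply $\nabla_\delta$, which removes the two middle terms. ∎

**Lemma S2 (Realisation by Gaussian states).** *Let $\tau=\tau(R)$ be an $n$-mode thermal state with rational $0<R<1$. Let $Q=d\Gamma(A)-\mu$ be Hermitian, with coefficients computable to any number of digits in polynomial time. Put $\gamma:=\operatorname{Tr}[\tau Q]$. In polynomial time, one call to either task on a passive instance gives $\|\sqrt\tau Q\sqrt\tau\|_1$*

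*(a) to within $2^{-\ell}$, using $n+1$ modes;*

*(b) to within $2^{-\ell}+|\gamma|$, using $n$ modes.*

*The states in the call have at most twice the mean photon number $\bar N$ of $\tau$.*

*Proof.* Changing $(A,\mu)$ to $(A',\mu')$ changes both the norm and $\gamma$ by at most $\bar N\|A-A'\|+|\mu-\mu'|$. We may therefore assume that $\sqrt RA\sqrt R$ and $\mu$ are rational. Replacing $Q$ by $-Q$ if necessary, we also assume $\gamma\le0$. Define
$$R_z:=\sqrt R(1+zA)\sqrt R,\qquad\sigma(z):=\tau(R_z)\otimes\tau(-\gamma z),$$
where the second factor has one mode. We have $\Gamma(R_z)=\Gamma(R)^{1/2}\Gamma(1+zA)\Gamma(R)^{1/2}$, and $\tau(R_z)$ has unit trace. Hence
$$\tfrac{d}{dz}\tau(R_z)\big|_{z=0}=\sqrt\tau(Q-\gamma)\sqrt\tau,$$
$$\sigma'(0)=\sqrt\tau Q\sqrt\tau\otimes|0\rangle\langle0|-\gamma\,\tau\otimes|1\rangle\langle1| .$$
In particular, $\|\sigma'(0)\|_1=\|\sqrt\tau Q\sqrt\tau\|_1+|\gamma|$.

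Gaussian states are continuously differentiable in trace norm as functions of their moments [3]. Thus $\sigma'(0)=\partial_X\rho(V)$, where $V$ and $X$ are the value and derivative at zero of the covariance matrix of $\sigma(z)$. Both are rational. This proves (a) for DERIVATIVE.

For DISTANCE, let $r^{-1}:=2\big(1+(1+\bar N)\|A\|+|\gamma|\big)$. Take a complex $z$ with $|z|\le r$, and put $x:=|z|\|A\|$. Then
$$|\det(1-R_z)|\le e^{x\bar N}\det(1-R),$$
$$\|\Gamma(R_z)\|_1\le\operatorname{Tr}\Gamma((1+x)R)\le\frac{1}{(1-x\bar N)\det(1-R)} .$$
Also $\|\tau(-\gamma z)\|_1\le3$. So $\sigma$ is holomorphic in trace norm on this disc, and $\|\sigma(z)\|_1\le12$.

For rational $0<\alpha\le r/2$, the operator $\sigma(\alpha)$ is a passive state with rational covariance matrix. Cauchy's estimates give
$$\big\|\alpha^{-1}(\sigma(\alpha)-\sigma(0))-\sigma'(0)\big\|_1\le24\alpha/r^2 .$$
Its mean photon number is at most $(1+x)\bar N/(1-x\bar N)+2\alpha|\gamma|$, with $x=\alpha\|A\|$. A moderate $\alpha^{-1}$ therefore gives both (a) and the photon bound.

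For (b), omit the extra mode. This evaluates $\|\sqrt\tau(Q-\gamma)\sqrt\tau\|_1$, which is within $|\gamma|$ of the desired norm. ∎

## S2. The low-temperature expansion

*Proof of Lemma 6.* All operators involved preserve the total photon number. We work in the finite-dimensional $N$-photon sector and sum over $N$ at the end. The symbol $\lesssim$ hides a factor $(\Lambda(N+1))^{O(1)}$. Within the sector, put
$$t_0:=\operatorname{Tr}_{\mathcal H_0}w,\qquad t_1:=\operatorname{Tr}_{\mathcal H_1}w,\qquad t_2:=\sum_{i\ge2}\eta^{2i-4}\operatorname{Tr}_{\mathcal H_i}w .$$
There are at most $D^i$ ways to place $i$ cold photons, and $D\eta^2\le1/2$. Each fixed moment of the hot photon number is $\Lambda^{O(1)}$. Consequently,
$$\sum_N(N+1)^{O(1)}(t_0+t_1+t_2)\le\Lambda^{O(1)} .$$
It is thus enough to prove (3) in each sector with error $\lesssim\eta^3(t_0+t_1+t_2)$.

*Step 1: at most one cold photon.* The left side of (3) is the trace norm of $\eta^{\hat N_c}\sqrt wQ\sqrt w\,\eta^{\hat N_c}$. The operator $Q$ changes $\hat N_c$ by at most one. By Hölder's inequality, compressing to $\mathcal H_0\oplus\mathcal H_1$ costs at most $\|Q\|(\eta^4t_2+2\eta^3\sqrt{t_1t_2})$, and $\|Q\|\lesssim1$.

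*Step 2: splitting off the Schur complement.* Define
$$A:=wQ_0|_{\mathcal H_0},\qquad Y:=w^{-1/2}Q_0^{-1}Gw^{1/2}:\mathcal H_1\to\mathcal H_0,\qquad\tilde S:=\sqrt wS\sqrt w .$$
Since $w^{-1/2}b_j^\dagger w^{1/2}=R_j^{-1/2}b_j^\dagger$, we have $\|Y\|\lesssim1$. We also have $\|A\|_1\lesssim t_0$ and $\|\tilde S\|_1\lesssim t_1$. Introduce the block columns
$$U:=\begin{pmatrix}1\\ \eta Y^\dagger\end{pmatrix},\qquad J:=\begin{pmatrix}-\eta Y\\1\end{pmatrix},$$
which satisfy $U^\dagger J=0$. The compressed operator equals $UAU^\dagger+\eta^2(0\oplus\tilde S)$, and
$$\begin{aligned}\|UAU^\dagger+\eta^2(0\oplus\tilde S)\|_1&\overset{\rm(i)}{\approx}\|UAU^\dagger+\eta^2J\tilde SJ^\dagger\|_1\\&\overset{\rm(ii)}{=}\|UAU^\dagger\|_1+\eta^2\|J\tilde SJ^\dagger\|_1\\&\overset{\rm(iii)}{\approx}\|UAU^\dagger\|_1+\eta^2\|\tilde S\|_1 .\end{aligned}$$
Equality (ii) holds because the two terms have orthogonal ranges. The errors in (i) and (iii) are $\lesssim\eta^3t_1$, because
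$$\|J\tilde SJ^\dagger-0\oplus\tilde S\|_1\le(2\eta\|Y\|+\eta^2\|Y\|^2)\|\tilde S\|_1 .$$

*Step 3: the leading term.* Write $(U^\dagger U)^{1/2}=1+Z$. Then $\|Z\|\lesssim\eta^2$ and $2Z=\eta^2YY^\dagger-Z^2$. By the polar decomposition and Lemma S1(a) with $C=0$,
$$\|UAU^\dagger\|_1=\|(1+Z)A(1+Z)\|_1\approx\|A\|_1+\eta^2\operatorname{Tr}[Y^\dagger|A|Y],$$
with error $\lesssim\eta^4t_0$. These are the first two terms of (3). ∎

## S3. Three modes

Manders and Adleman [16] proved that the following problem is NP-complete: given positive integers $r,p,u$, decide whether $x^2\equiv r\pmod p$ has a solution with $1\le x\le u$.

*Proof of Theorem 3.* We may assume $1\le r\le p$. If $r$ is a square, then $\sqrt r$ is the least positive solution and the instance is easy. Otherwise, put $y_0:=\lfloor(u^2-r)/p\rfloor$. The question becomes whether
$$x^2=r+py,\qquad1\le y\le y_0,\tag{S1}$$
has an integer solution. We may assume $y_0\ge1$, so that $\sqrt r<u$.

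*Step 1: the operator.* Use one cold mode $c$ and two hot modes $b_1,b_2$. With $\omega:=2u+p+1$ and $|\lambda|\le1$, set
$$Q_0=\omega\,b_1^\dagger b_1+b_2^\dagger b_2+(\omega-2\sqrt r)\,c^\dagger c-\omega y_0-u+\sqrt r,$$
$$G=\sqrt{p+\lambda}\;b_1^\dagger c .$$
On $\mathcal H_0$, the eigenvalues of $Q_0$ have the form $x+\sqrt r$ with $x\in\mathbb Z$. Since $|x^2-r|\ge1$, their moduli are at least $1/(2u+1)$.

Label the Fock basis of $\mathcal H_1$ by the hot occupations $(k_1,k_2)$, and put
$$y:=k_1+1,\qquad x:=k_2-u-\omega(y_0-y).$$
On such a vector, $Q_0$ equals $x-\sqrt r$. The operator $G$ multiplies it by $\sqrt{(p+\lambda)y}$ and sends it to a basis vector on which $Q_0=x+\sqrt r$. Hence $S$ is diagonal, with entries
$$\frac{x^2-r-(p+\lambda)y}{x+\sqrt r}.$$
The first two terms of (3) are affine in $\lambda$. Applying $\nabla_\delta$ to the third gives $\eta^2\Sigma$, where
$$\Sigma:=\sum_{k_1,k_2\ge0}w(k_1,k_2)\,\frac{y}{|x+\sqrt r|}\Big(1-\frac{|x^2-r-py|}{y\delta}\Big)_+ .$$

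*Step 2: which solutions occur.* Suppose $x^2=r+py$ with $y\ge1$. The corresponding occupation is $k_2=x+u+\omega(y_0-y)$.

- If $y\le y_0$, then $|x|\le u$, and so $0\le k_2\le\omega y_0$.
- If $y>y_0$, then $|x|\le u+p(y-y_0)$, and so $k_2\le2u-(2u+1)(y-y_0)<0$.

The solutions that occur in $\Sigma$ are therefore exactly those of (S1).

*Step 3: the temperatures.* Give $b_1$ the mean photon number $y_0/2$. Give $b_2$ a rational mean photon number within $\eta^3$ of
$$\omega y_0/2+u-\sqrt r-(\omega-2\sqrt r)\frac{\eta^2}{1-\eta^2}.$$
Then $|\operatorname{Tr}[\tau Q]|\le\eta^3$ for every $\lambda$. For $\eta\le1/\omega$, this mean lies in $[\omega y_0/4,\omega y_0]$. Lemma 6 thus applies with a moderate $\Lambda$ that does not depend on $\eta$.

*Step 4: the decision.* A thermal mode of mean $\bar k$ holds $k$ photons with probability at least $e^{-k/\bar k}/(\bar k+1)$. If (S1) has a solution, it follows that
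$$\Sigma\ge\theta:=\frac{e^{-6}}{2u(y_0+1)(\omega y_0+1)} .$$
If it has none, only terms with $y>1/\delta$ contribute, and
$$\Sigma\le(2u+1)\,\delta\,\mathbb E_w[y^2]\le(2u+1)(y_0+1)^2\delta .$$
Choose $\delta$ so that this is at most $\theta/4$.

By Lemma S2(b), three calls on three modes give $\|\sqrt\tau Q\sqrt\tau\|_1$ at $\lambda=0,\pm\delta$ to within $2\eta^3$. By Lemma 6, they determine $\Sigma$ to within $O(\Lambda^C\eta/\delta)$. A moderate $\eta^{-1}$ makes this error smaller than $\theta/4$, which decides the instance. ∎

## S4. Simulating an interaction

We first reduce (4) to a form in which each level couples to a single mode. We then realise that form inside a Schur complement.

*Proof of Proposition 7.* In this proof, $B\log(1/q)$ counts towards the input length. For $e\in\mathbb C^m$, write $b(e)^\dagger:=\sum_je_jb_j^\dagger$ and $\hat n(e):=b(e)^\dagger b(e)$.

*Step 1: diagonal couplings.* The rank-one matrices built from the vectors $|j\rangle$, $|j\rangle+|k\rangle$ and $|j\rangle+i|k\rangle$, with $j<k$, form a basis of the Hermitian matrices. So the interaction in (4) is a real combination of $d^2m^2$ terms $|v\rangle\langle v|\otimes\hat n(e)$. Negative coefficients can be removed with the identity
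$$-\hat n(e)=d\Gamma\big(\|e\|^2-|e\rangle\langle e|\big)-\|e\|^2B\quad\text{on }\mathcal F_B .$$
Absorbing the coefficients into the vectors, we get
$$H=h_1\otimes1+\sum_a|v_a\rangle\langle v_a|\otimes\hat n(e_a),$$
with $d^2m^3$ terms, some of which may be zero.

Rescale $v_a$ and $e_a$ inversely so that $\sum_a|v_a\rangle\langle v_a|\le1/2$. A Cholesky factorisation supplies $d$ more vectors that make this sum the identity, and we give them $e_a=0$. There are now $D:=d^2m^3+d$ vectors, and $U:=\sum_a|a\rangle\langle v_a|$ is an isometry from $\mathbb C^d$ to $\mathbb C^D$. This is a Naimark dilation. Define
$$H':=h\otimes1+\sum_{a=1}^D|a\rangle\langle a|\otimes\hat n(e_a),\qquad h:=K'(1-UU^\dagger)+Uh_1U^\dagger .$$
Apply Lemma S1(b) to the projector $(1-UU^\dagger)\otimes1$. The compression to its kernel is unitarily equivalent to $H$, and the dimension is at most $D(B+1)^m$. Hence a moderate $K'$ ensures
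$$\big|\nabla_\delta\|H'-\lambda\|_1-\nabla_\delta\|H-\lambda\|_1\big|\le1/16 .\tag{S2}$$

*Step 2: a resonant subspace.* Use cold modes $c_1,\dots,c_D$. The hot modes are $b_1,\dots,b_m$ and new modes $f_1,\dots,f_D$, all with thermal parameter $q$. Put
$$\nu_a:=2(2Da^2+a)+1,\qquad\omega:=2\nu_D,\qquad E:=(B+2)\omega+1 .$$
For $a<a'$, the sum $\nu_a+\nu_{a'}$ determines $a+a'$ and $a^2+a'^2$. These sums are therefore distinct. Define
$$F:=E+\omega B-\sum_a\nu_ac_a^\dagger c_a-\sum_a(E-\nu_a)f_a^\dagger f_a-\omega\sum_jb_j^\dagger b_j .$$
On $\mathcal H_0$, the eigenvalues of $F$ are odd integers.

Now consider a Fock vector in $\mathcal H_1\cap\ker F$, with its cold photon in $c_a$ and $N_b$ photons in the $b$-modes.

- It cannot have two or more $f$-photons, because $2E-\omega>E+\omega B$.
- It cannot have no $f$-photon, because that would require $\nu_a\equiv1\pmod\omega$.
- With one photon in $f_{a'}$, we get $\nu_a-\nu_{a'}=\omega(B-N_b)$. This forces $a'=a$ and $N_b=B$.

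We may thus identify $\mathcal H_1\cap\ker F$ with $\mathbb C^D\otimes\mathcal F_B$, through $|a\rangle=c_a^\dagger f_a^\dagger|0\rangle$. Let $P$ be the projector onto it.

*Step 3: the couplings.* Consider the operators
$$L_a:=b(e_a)^\dagger c_a,\qquad L_{aa'}:=f_{a'}^\dagger c_a+h_{aa'}f_a^\dagger c_{a'}\quad(a<a'),$$
where $h_{aa'}$ are the entries of $h$. They lower $F$ by $\omega-\nu_a\in(0,\omega)$ and by $E-\nu_a-\nu_{a'}>\omega$, respectively. These shifts $\Delta_L$ are positive and pairwise distinct. With $G_0:=\sum_L\sqrt{\Delta_L}\,L$, the cross terms therefore vanish and
$$-PG_0^\dagger F^{-1}G_0P=\sum_LPL^\dagger LP .$$
The individual terms are
$$PL_a^\dagger L_aP=|a\rangle\langle a|\otimes\big(\hat n(e_a)+\|e_a\|^2\big),$$
$$PL_{aa'}^\dagger L_{aa'}P=\big(|a\rangle+\overline{h_{aa'}}|a'\rangle\big)\big(\langle a|+h_{aa'}\langle a'|\big)\otimes1 .$$
Their sum agrees with $H'$ up to a real diagonal matrix on $\mathbb C^D$. So there are real numbers $\kappa_a$ for which
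$$T:=\sum_a\kappa_ac_a^\dagger c_a-G_0^\dagger F^{-1}G_0\quad\text{on }\mathcal H_1$$
satisfies $PTP=H'$.

*Step 4: reading off the spectrum.* Apply Lemma 6 to
$$Q_0=KF+\sum_a(\kappa_a-\lambda)c_a^\dagger c_a,\qquad G=\sqrt K\,G_0 .$$
On $\mathcal H_0$ we have $Q_0=KF$. So the first two terms of (3) do not depend on $\lambda$, and $S=KF+T-\lambda$.

In each photon-number sector of $\mathcal H_1$, the operator $w$ is a scalar. On the range of $P$ it equals $w_*:=(1-q)^{D+m}q^{B+1}$, whose inverse is moderate. Applying Lemma S1(b) in each sector and summing gives
$$\Big|w_*^{-1}\nabla_\delta\|\sqrt wS\sqrt w\|_1-\nabla_\delta\|H'-\lambda\|_1\Big|\le\frac{2\operatorname{Tr}_{\mathcal H_1}[w(|T|+1)^2]}{K\delta w_*}.\tag{S3}$$
The numerator is moderate and independent of $K$, because $\|T\|$ grows at most linearly with the photon number.

We fix the remaining parameters in order. First choose $K$ so that (S3) is at most $1/16$. This fixes $\Lambda$. Next choose $\eta\le\min(q,1/\Lambda)$ so that $2\Lambda^C\eta/(\delta w_*)\le1/16$. By (2), (3), (S2) and (S3), the number
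$$\frac{\nabla_\delta\|\sqrt\tau Q\sqrt\tau\|_1}{w_*\,\eta^2(1-\eta^2)^D}$$
is within $3/16$ of $\operatorname{Tr}(1-|H|/\delta)_+$. Lemma S2(a) evaluates it to within $1/16$, using three calls on $2D+m+1$ modes. The factor $q^{B+1}$ is approximated by repeated squaring. ∎

## S5. Encoding space-bounded computations

We use counter machines in which the sum of the counters is conserved.

**Definition S3 (Pebble machine).** A pebble machine has finitely many control states, $m\ge2$ piles, and finitely many rules. Each rule leads from a state $s$ to a state $s'$ and is of one of two kinds.

- A *move* $i\to j$, with $i\ne j$, applies if pile $i$ is non-empty. It transfers one pebble to pile $j$.
- A *test* of a set $J$ applies if all piles in $J$ are empty. It moves nothing.

At most one rule applies in each configuration, and none applies in a distinguished state $s_1$. On input $L\ge1$, the machine starts in a state $s_0\ne s_1$ with $L$ pebbles, all in pile 1. It *accepts* if it reaches $s_1$ with all pebbles in pile 1.

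**Lemma S4 (Acceptance as a kernel dimension).** *From a pebble machine one can efficiently construct operators $H$ and $H_+$ of the form (4). Their coefficients lie in $\{0,\pm1\}$ and do not depend on $L$. They have at most $d$ levels, with $d$ linear in the size of the machine. For $B=2L$:*

*(a) every non-zero eigenvalue of $H$ or $H_+$ has modulus at least $d^{-1}(B+1)^{-2m}$;*

*(b) $\dim\ker H_+-\dim\ker H$ equals $2$ if the machine accepts $L$, and $0$ otherwise.*

Each pebble is represented by *two* photons. This makes the bosonic square-root factors nearly cancel along a computation, which keeps the gap in (a) singly exponential.

*Proof.* Introduce a variable $\psi_s\in\mathcal F_B$ for each control state, and a slack variable $\phi_r\in\mathcal F_B$ for each test $r$. Define a linear map $M$ with one output in $\mathcal F_B$ for each rule $r:s\to s'$:
$$(M(\psi,\phi))_r=\begin{cases}b_j^\dagger b_i\,\psi_s-b_i^\dagger b_j\,\psi_{s'}&\text{for a move }i\to j,\\[2pt]\psi_s-\psi_{s'}+\sum_{j\in J}b_j^\dagger b_j\,\phi_r&\text{for a test of }J.\end{cases}$$
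Define $M_+$ in the same way after adding a test $s_0\to s_1$ of the set $\{2,\dots,m\}$. Set
$$H:=\begin{pmatrix}0&M^\dagger\\M&0\end{pmatrix},$$
and similarly for $H_+$. Both have the form (4).

(a) We treat $M$. The argument does not use determinism, so it also covers $M_+$. Work in the Fock basis $|\mathbf k\rangle$, and let $\mathbf e_i$ be the unit vectors. For a move, row $(r,\mathbf k)$ has the entries
$$\sqrt{(k_i+1)k_j}\ \text{ in column }(s,\mathbf k+\mathbf e_i-\mathbf e_j),$$
$$-\sqrt{k_i(k_j+1)}\ \text{ in column }(s',\mathbf k-\mathbf e_i+\mathbf e_j).$$
Define $\xi(0)=\xi(1)=1$ and
$$\sqrt{k+1}\,\xi(k+1)=\sqrt k\,\xi(k-1)\qquad(k\ge1).\tag{S4}$$
Induction gives $(k+1)^{-1/2}\le\xi(k)\le1$. Hence $\xi(\mathbf k):=\prod_j\xi(k_j)$ lies in $[(B+1)^{-m/2},1]$.

Multiply each column $(s,\mathbf k)$ by $\xi(\mathbf k)$, and each non-zero slack column $(r,\mathbf k)$ by $\xi(\mathbf k)/\sum_{j\in J}k_j$. By (S4), the non-zero entries of any one row now have the same modulus. This means that $MD_2=D_1M_0$, where $M_0$ has entries in $\{0,\pm1\}$ and the diagonal matrices satisfy
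$$0<D_2\le1,\qquad D_1\ge(B+1)^{-m/2}.$$

Each slack column of $M_0$ has at most one non-zero entry. Outside those columns, each row has at most one $+1$ and at most one $-1$. By the standard criterion for incidence matrices [19], every minor of $M_0$ lies in $\{0,\pm1\}$.

Let $\varrho\le d(B+1)^m$ be the common rank of $M_0$ and $M$. By Cramer's rule, an invertible $\varrho\times\varrho$ submatrix of $M_0$ has an inverse with entries in $\{0,\pm1\}$. The $\varrho$-th singular value of $M_0$ is therefore at least $1/\varrho$. That of $M$ is at least $(B+1)^{-m/2}/\varrho$, which proves (a).

(b) Join each machine configuration to its successor by an undirected edge. By determinism, the set of configurations whose run reaches the accepting one is a connected component. Thus the machine accepts exactly when the initial and accepting configurations are connected, as in [18].

Identify a configuration $(s,\mathbf x)$ with the column $(s,2\mathbf x)$, and put $\mathbf k_*:=(B,0,\dots,0)$. We claim that the machine accepts if and only if
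$$\psi_{s_0}(\mathbf k_*)=\psi_{s_1}(\mathbf k_*)\quad\text{for all }(\psi,\phi)\in\ker M.\tag{S5}$$

Each edge corresponds to a row of $M$ that forces $\psi/\xi$ to agree at its two endpoints. So acceptance implies (S5).

Conversely, suppose the machine does not accept. Let $\psi=\xi$ on the component of the initial configuration, and $\psi=0$ elsewhere. A move row that meets this component has $k_i$ and $k_j$ odd. It therefore has both of its entries, corresponds to an edge, and vanishes on $\psi$. A test row that meets the component either corresponds to an edge, or has a slack variable of its own, which we choose to cancel it. This gives a kernel vector violating (S5), and proves the claim.

The map $M_+$ has $\dim\mathcal F_B$ new rows and equally many new columns. Each new row with $\mathbf k\ne\mathbf k_*$ has its own non-zero slack entry, so it raises the rank by one. The remaining row is $\psi_{s_0}(\mathbf k_*)-\psi_{s_1}(\mathbf k_*)$. It raises the rank exactly when (S5) fails. Finally,
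$$\dim\ker H_+-\dim\ker H=2\dim\mathcal F_B-2(\operatorname{rank}M_+-\operatorname{rank}M),$$
which gives (b). ∎

*Proof of the hardness statements in Theorem 4.* Take $\delta=d^{-1}(B+1)^{-2m}$. By Lemma S4(a), $\operatorname{Tr}(1-|H|/\delta)_+=\dim\ker H$, and likewise for $H_+$. By Proposition 7 and Lemma S4(b), six calls decide whether a pebble machine accepts. It remains to choose the machine and $q$.

Fix a deterministic polynomial-space Turing machine for true quantified Boolean formulas. This language is PSPACE-complete under logarithmic-space reductions [20].

(a) Encode the input string as a positive integer $z$. A Turing machine using space $\mathsf s$ is simulated by a fixed deterministic counter machine whose counters stay below $2^{O(\mathsf s)}$; the two halves of the tape are stored as integers [17]. So a fixed counter machine decides the language from $z$, with the sum of its counters at most $2^p$, where $p$ is polynomial in the input length.

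Let $L:=2^p(2z+1)$. Our pebble machine has one pile per counter, a scratch pile and a reservoir. It first halves pile 1 repeatedly, sending the surplus to the reservoir, until a division leaves a remainder. Pile 1 then holds $z$.

The machine now simulates the counter machine. Increments take pebbles from the reservoir and decrements return them. Since $L>2^p$, the reservoir never runs out. If the simulation accepts, all pebbles are returned to pile 1 and the machine enters $s_1$.

This machine does not depend on the input, so $d$, $m$ and the number of modes are constants. Adding vacuum modes gives all six instances the same number $n_0$. We take $q=B/(B+1)$, so that $B\log(1/q)=O(1)$.

(b) Assume the Turing machine has a binary tape of polynomial length $L$. Use pile 1 as a reservoir, and one further pile per tape cell, holding zero or one pebble. The control state stores the head position and the state of the Turing machine. An initial sequence of moves writes the input, and a final sequence clears the tape upon acceptance.

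Now $d$, $m$ and $B$ are polynomial. For a call on $n$ modes, take $q=1/(4n)$. Then $B\log(1/q)$ is polynomial and $2nq/(1-q)\le1$. ∎

## S6. A polynomial-space algorithm

We use three standard facts.

- Iterated sums and products, division and square roots can be computed to a given number of digits in NC, and hence in polylogarithmic space [21, 22].
- The same holds for the trace norm of an explicitly given matrix with rational real and imaginary parts [23].
- A polylogarithmic-space algorithm uses polynomial space when run on an exponentially long input whose bits are computable in polynomial space.

*Proof of the upper bound in Theorem 4.* Let $\rho$ be one of the input states, and let $\Pi$ project onto at most $N_0$ photons. The inequalities of Hölder and Markov give
$$\big\|(\hat N+1)(\rho-\Pi\rho\Pi)(\hat N+1)\big\|_1\le2N_0^{-1/2}\operatorname{Tr}[\rho(\hat N+1)^3].\tag{S6}$$
The moment on the right is moderate, because $\rho$ is Gaussian.

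For the derivative, we use the formula of [3],
$$\partial_X\rho=-\tfrac14\sum_{ij}(\Omega^\intercal X\Omega)_{ij}\,[\hat R_i,[\hat R_j,\rho]],$$
where the $\hat R_i$ are the quadratures. The operators $\hat R_i(\hat N+1)^{-1}$ and $\hat R_i\hat R_j(\hat N+1)^{-1}$ are bounded by an absolute constant. By (S6), a moderate $N_0$ lets us replace every state by $\Pi\rho\Pi$ in either task, at a cost of at most $2^{-\ell-1}$. What remains is the trace norm of a matrix of moderate dimension.

To compute its entries, recall that the Husimi function is Gaussian with covariance $(V+1)/2$. For coherent states $|\alpha\rangle$, this gives
$$e^{|\alpha|^2}\langle\alpha|\rho|\alpha\rangle=\langle0|\rho|0\rangle\,e^{P(\bar\alpha,\alpha)},$$
where $P$ is an explicit quadratic polynomial with no constant term. The entry $\langle\mathbf j|\rho|\mathbf k\rangle$ is $\sqrt{\mathbf j!\,\mathbf k!}$ times the coefficient of $\bar\alpha^{\mathbf j}\alpha^{\mathbf k}$.

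Expanding the exponential monomial by monomial writes this coefficient as a sum of $(2N_0+1)^{O(n^2)}$ products of powers and inverse factorials. The exponential in $\langle0|\rho|0\rangle$ is approximated by a Taylor polynomial of moderate degree. Moderately many digits suffice throughout. The three facts above then give a polynomial-space algorithm. ∎

*Proof of Corollary 5.* Part (b) is immediate from Theorem 4(a).

For (a), consider the reduction for Theorem 4(a), in which the matrices in (4) are fixed. All tuning parameters can then be taken to be fixed powers of $2^{\lceil\log_2B\rceil}$. The six instances are obtained from $B$ by a bounded number of arithmetic operations, comparisons and square roots, each to $O(\log B)$ digits. The same is true of the final decision, except for the factor $q^{B+1}=(1-\frac1{B+1})^{B+1}$. For that factor, the first $O(\log B)$ terms of the binomial expansion suffice.

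The reduction therefore runs in polylogarithmic space. A polylogarithmic-space algorithm for either task would place all of PSPACE in polylogarithmic space, contradicting the space hierarchy theorem [20]. ∎
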